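# Selection bias can undo multiplicative censoring: optimal $L^p$ convergence rates for stratified samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Xu, Li and Wang (J. Inequal. Appl. 2015:208) bounded the $L^p$ risk of wavelet estimators for a density in the Besov space $B^s_{r,q}$ observed under bias and multiplicative censoring. Their rate, $n^{-s/(2s+3)}$ for $r\ge p$, does not involve the weight function. We show that no single weight gives a better rate, but that several weights do. Suppose the $n$ observations come from $K$ strata whose weights satisfy $\sup\omega/\inf\omega\le R$, and put $\rho=\min\{K,R\}$. For $r\ge p$, the smallest risk over all weights and all estimators has the exact order
$$n^{-\frac{s}{2s+1}}+(n\rho)^{-\frac{s}{2s+2}}+(n\rho K)^{-\frac{s}{2s+3}}.$$
Thus weights between 1 and 2 can halve the degree of ill-posedness, and unrestricted weights can remove it. For bounded $R$, we find the optimal rate up to logarithms for all $s>1/r$ and $1\le p<\infty$. Three new zones appear when $r<2$, and adaptation can cost a power of $n$.

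**MSC:** 62G07; 62G20; 62C20; 42C40

**Keywords:** wavelets; multiplicative censoring; stratified biased sample; density estimation; minimax rate

## 1 Introduction and preliminary

### 1.1 Introductions

Selection bias and censoring are usually regarded as two defects of a sample, to be corrected one after the other. This paper determines how far the first can compensate for the second. Let $f$ be an unknown density on $[0,1]$. One observes
$$Z_{a,i}=U_{a,i}Y_{a,i},\qquad i=1,\dots,n_a,\quad a=1,\dots,K,\qquad n_1+\dots+n_K=n .$$
The variables $U_{a,i}$ and $Y_{a,i}$ are independent and unobserved. Each $U_{a,i}$ is uniform on $[0,1]$, and $Y_{a,i}$ has the density
$$\frac{\omega_a(x)f(x)}{\theta_a},\qquad \theta_a=\int_0^1\omega_a(x)f(x)\,dx. \tag{1.1}$$
The weight $\omega_a$ of the $a$th stratum is known, while $\theta_a$ is not.

For $K=1$, this is the model of Abbaszadeh, Chesneau and Doosti [1], who studied the $L^2$ risk. Hu *et al.* [2] treated the $L^p$ risk over $B^s_{r,q}$. Up to logarithms, they obtained the rate $n^{-\alpha_3}$, where
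$$\alpha_\ell:=\min\Big\{\frac{s}{2s+\ell},\ \frac{s-\frac1r+\frac1p}{2(s-\frac1r)+\ell}\Big\},\qquad \ell=1,2,3. \tag{1.2}$$
The same rate holds for Vardi's multiplicative censoring [3] without bias [4], whereas direct observations give $n^{-\alpha_1}$ [5]. For uncensored biased data we refer to [6], and for stratified samples to [7, 8]. In these works the weights affect the constants but not the exponents.

We prove that the exponents do depend on the weights when stratification and censoring occur together. Censoring damps the fine details of a density, but selection acts first. An oscillating weight can therefore move these details to a coarse scale, where they survive. The question is how much can be gained when the total sample size is fixed. We answer it by constructing weights and wavelet estimators, and by proving matching lower bounds for arbitrary measurable weights.

Modulating a signal before it is blurred is a known idea in optics. It underlies structured illumination microscopy [9] and Hadamard multiplexing [10]. The closest mathematical work that we know is by Bahmani and Romberg [11], who bound the number of random masks sufficient for the stable inversion of a finite-dimensional blur. In wavelet statistics, Pensky and Sapatinas [12] show that several channels with different boxcar kernels improve deconvolution rates. In our model all strata share one kernel, and the data depend nonlinearly on $f$ through $\theta_a$. For $r<2$ we also use ideas from Kashin's work on widths [13] and from the Dantzig selector [14]. To our knowledge, the rates below are new.

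Section 1.2 collects standard facts. The estimators and the theorems are stated in Section 2. Section 3 contains the lemmas, and Section 4 the proofs of the theorems.

### 1.2 Some preparations

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if $A\lesssim B\lesssim A$. We write $A\preceq B$ if $A\lesssim(\ln n)^CB$. Constants never depend on $n$, $K$, $R$, the weights or $f$, and $n$ is assumed larger than a constant. For a random variable $X$, put $\|X\|_{(t)}:=(E|X|^t)^{1/t}$.

Fix an integer $s_0\ge1$. Let $\phi,\psi\in C^{s_0}(\mathbb R)$ be a Daubechies scaling function and wavelet, supported in $[-S,S]$ for an integer $S$. Put $\eta_{j,k}(x)=2^{j/2}\eta(2^jx-k)$ for $\eta\in\{\phi,\psi\}$, and
$$\alpha_{j,k}=\int f\phi_{j,k},\qquad \beta_{j,k}=\int f\psi_{j,k},\qquad P_jf=\sum_k\alpha_{j,k}\phi_{j,k}.$$
If $f$ is supported in $[0,1]$, these coefficients vanish outside $\wedge_j:=\{-S,\dots,2^j+S\}$. We abbreviate $\bar s:=s+\frac12-\frac1r$.

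**Theorem 1.1** ([15]) *For $0<s<s_0$ and $1\le r,q\le\infty$,*
$$\|f\|_{B^s_{r,q}}\sim\|\alpha_{0,\cdot}\|_r+\big\|\{2^{j\bar s}\|\beta_{j,\cdot}\|_r\}_{j\ge0}\big\|_q .$$

**Theorem 1.2** ([15]) *For $\eta\in\{\phi,\psi\}$ and $1\le p\le\infty$, $\ \|\sum_kv_k\eta_{j,k}\|_p\sim2^{j(\frac12-\frac1p)}\|v\|_p$.*

Let $B^s_{r,q}(H)$ be the set of densities supported in $[0,1]$ with $\|f\|_{B^s_{r,q}}\le H$. On this set, the two theorems and Hölder's inequality give
$$\|\beta_{j,\cdot}\|_r\le C_H2^{-j\bar s},\qquad \|P_jf-f\|_p\lesssim2^{-js'},\qquad s':=s-\big(\tfrac1r-\tfrac1p\big)_+, \tag{1.3}$$
provided that $s>1/r$.

## 2 Main results

The following assumptions are in force throughout.

(A1) $1\le p<\infty$, $1\le r,q\le\infty$, $\frac1r<s<s_0$, and $f\in B^s_{r,q}(H)$.

(A2) $H>\|f_0\|_{B^s_{r,q}}$ for a fixed density $f_0\in C^\infty(\mathbb R)$ which is positive exactly on $(0,1)$. A number $C_*\ge1$ bounding all densities in the ball is known. (Such a number exists because $s>1/r$.)

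(A3) $1\le K\le n$ and $2\le R\le\infty$. The weights are positive and integrable on $(0,1)$, and $\omega_a(x)\le R\,\omega_a(y)$ for all $x,y$.

A *design* is a nonrandom choice of at most $K$ such weights and of the sizes $n_a$. We define
$$\mathcal R(\hat f):=\sup_{f\in B^s_{r,q}(H)}\big(E\|\hat f-f\|_p^p\big)^{1/p},\qquad \mathcal R_n(K,R):=\inf_{\text{designs}}\ \inf_{\hat f}\ \mathcal R(\hat f),$$
and
$$\rho:=\min\{K,R\},\qquad \sigma(N,M)^2:=\frac1n+\frac{N}{n\rho}+\frac{N^2}{n\rho M}.$$
Let $Th(z):=h(z)+zh'(z)$. This is the operator of [1, 2] for the weight 1. We write $\overline Th$ for the average of $Th(Z)$ over a stratum.

**The basic construction.** Put $C_1:=105(S+1)C_*$, $c_1:=1/(2C_1)$ and $\varepsilon_0:=1/(8C_*)$. Choose $\eta\in\{\phi,\psi\}$, a level $N=2^j$, a number $\delta\in(0,1]$, positive integers $\tau$ and $d\le L$, and a matrix $A\in\{\pm1\}^{d\times L}$, such that
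$$M:=\tau L\le c_1N,\qquad N\le n,\qquad d^2\tau\le n. \tag{2.1}$$
Consider the blocks $D_b=\{bL+1,\dots,bL+L\}$ which meet $\wedge_j$. The functions $\eta_{j,k}$ with $k\in D_b$ are supported in $I_b:=N^{-1}[bL-S,\,bL+L+S]$. We put $b$ and $b'$ in the same *class* if
$$b\equiv b'\pmod{(2S+2)\tau}\qquad\text{and}\qquad \Big\lfloor \frac{bL}{N\varepsilon_0}\Big\rfloor=\Big\lfloor \frac{b'L}{N\varepsilon_0}\Big\rfloor .$$
Let $\Theta:=\sup_x\sum_k|\eta(x-k)|$. For each class $\mathcal C$ and each $l\le d$, define two weights by
$$\omega_l^\pm:=1+\max\{\pm u_l,0\},\qquad u_l(x):=\frac{\delta\tau}{\Theta}\sum_{b\in\mathcal C}\sum_{i=1}^LA_{li}\,\eta(Nx-bL-i). \tag{2.2}$$
Each of these weights receives $n':=\lfloor c_1n/(d\tau)\rfloor$ observations. The remaining observations have the weight 1.

Let $I$ be the convex hull of the intervals $I_b$, $b\in\mathcal C$, and set
$$\chi_b(x):=\Big(1-\frac NM\operatorname{dist}(x,I_b)\Big)_+,\qquad \chi(x):=\min\Big\{1,\frac{\operatorname{dist}(x,I)}{\varepsilon_0}\Big\}.$$
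In the stratum with weight $\omega_l^\pm$, compute
$$\hat y^\pm_{b,l}:=\frac{\overline T\chi_b}{\max\{\overline T\chi,\ c_1/2\}}.$$
This ratio removes the unknown normalizing constant. In the stratum with weight 1, let $\hat m_0$ be $\overline T\chi$ truncated to $[0,1]$. Finally, with $\hat y_b^\pm=(\hat y^\pm_{b,l})_{l\le d}$, put
$$\hat z_b:=\frac{\Theta\sqrt N}{\delta\tau d}\ \hat m_0\,A^{\mathsf T}(\hat y_b^+-\hat y_b^-). \tag{2.3}$$
This vector estimates $z_b:=G\,(\int f\eta_{j,k})_{k\in D_b}$, where $G:=A^{\mathsf T}A/d$. We take $\delta=1$ except in Theorem 2.5.

**Estimators of the coefficients.** Let $N=2^j\le\min\{n,\sqrt{n\rho}\}$. If $\min\{K/C_1,c_1N\}<1$, use only the weight 1 and estimate $\int f\eta_{j,k}$ by $\overline T\eta_{j,k}$. Otherwise let $M$, and then $\tau$, be the largest powers of two with
$$M\le\min\{K/C_1,\ c_1N\},\qquad \tau\le\min\{R-1,\ M\}.$$
Apply the basic construction with $d=L=M/\tau$ and a Hadamard matrix $A$. Then $G$ is the identity, so (2.3) provides estimators $\hat\alpha_{j,k}$ for $\eta=\phi$ and $\hat\beta_{j,k}$ for $\eta=\psi$.

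**The linear estimator** is
$$\hat f^{\rm lin}:=\sum_{k\in\wedge_{j_0}}\hat\alpha_{j_0,k}\phi_{j_0,k},$$
where $2^{j_0}$ is the largest power of two not exceeding $\min\{n^{\frac1{2s+1}},(n\rho)^{\frac1{2s+2}},(n\rho K)^{\frac1{2s+3}}\}$.

**The nonlinear estimator** uses a separate part of the sample for each level. Put
$$J:=(\lceil\log_2n\rceil+2)^2,\qquad \tilde n:=\lfloor n/J\rfloor,\qquad \tilde K:=\max\{1,\lfloor K/J\rfloor\}.$$
Form $J$ parts, each with $\tilde n$ observations and at most $\tilde K$ weights. Unused observations have the weight 1. If $K<J$, only the weight 1 occurs, so there are always at most $K$ weights in total.

Let $\tilde\rho$ and $\tilde\sigma(N)$ denote $\rho$ and $\sigma(N,K)$ computed from $\tilde n$ and $\tilde K$. Let $j_1$ be maximal with $2^{j_1}\le\min\{\tilde n,\sqrt{\tilde n\tilde\rho}\}$, and put $\lambda_j:=(\ln n)^3\tilde\sigma(2^j)$. Then $\hat f^{\rm non}$ is the function
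$$\sum_{k\in\wedge_0}\hat\alpha_{0,k}\phi_{0,k}+\sum_{j=0}^{j_1}\sum_{k\in\wedge_j}\hat\beta_{j,k}1_{\{|\hat\beta_{j,k}|>2\lambda_j\}}\psi_{j,k}, \tag{2.4}$$
restricted to $[0,1]$ and truncated to $[0,C_*]$. Apart from $s_0$ and $C_*$, neither this estimator nor its design uses $p$ or the parameters of the ball.

**Theorem 2.1** *If $r\ge p$, then, uniformly in $K$ and $R$,*
$$\mathcal R_n(K,R)\sim\mathcal R(\hat f^{\rm lin})\sim n^{-\frac s{2s+1}}+(n\rho)^{-\frac s{2s+2}}+(n\rho K)^{-\frac s{2s+3}}.$$

**Remark 2.1** For $R=2$, using $K$ strata has the effect of multiplying the sample size by $K$, until the rate reaches $n^{-s/(2s+2)}$ at $K\sim n^{1/(2s+2)}$. Such weights can be realized by discarding each unit, before censoring, with a size-dependent probability of at most $1/2$. The rate $n^{-s/(2s+1)}$ of direct observations is attainable if and only if both $K$ and $R$ are $\gtrsim n^{1/(2s+1)}$. As usual, $n$ counts the selected units.

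**Theorem 2.2** *For all $r$ and $p$,*
$$\mathcal R(\hat f^{\rm non})\preceq\Psi:=n^{-\alpha_1}+(n\rho)^{-\alpha_2}+(n\rho K)^{-\alpha_3}.$$
*If $r\ge\min\{2,\frac{3p}{2s+3}\}$, or if $K=n$, then $\mathcal R_n(K,R)\gtrsim\Psi$.*

For the remaining values of $r$, the rate $\Psi$ can be improved. Put $\vartheta:=1-2\alpha_3$ and
$$\kappa_1:=\frac\vartheta r-\frac1p,\qquad \kappa_2:=\vartheta\Big(\frac1r-\frac12\Big),\qquad \kappa_3:=\alpha_3\,\frac{2-r}{2(r-1)},$$
with $\kappa_3=\infty$ for $r=1$.

**Theorem 2.3** *Let $r<\min\{2,\frac{3p}{2s+3}\}$, and let $\rho$ be bounded by a constant. Then $\kappa:=\min\{\kappa_1,\kappa_2,\kappa_3\}$ is positive, and*
$$\Phi\lesssim\mathcal R_n(K,R)\preceq\Phi,\qquad \Phi:=n^{-\alpha_2}+(nK)^{-\alpha_3}K^{-\kappa}.$$

**Remark 2.2** Theorems 2.2 and 2.3 determine the optimal rate for bounded $R$, up to logarithms, in the whole parameter range of [2]. With $K=1$ and $R=\infty$, they show that no single weight improves the exponent $\alpha_3$. All three zones of Theorem 2.3 occur: the minimum is $\kappa_1$, $\kappa_2$ and $\kappa_3$ for $(s,r,p)=(\frac54,1,2)$, $(\frac32,1,4)$ and $(\frac34,\frac32,12)$, respectively.

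The estimator in the proof of Theorem 2.3 depends on the Besov ball. In contrast with the case $K=1$, such dependence cannot always be avoided.

**Theorem 2.4** *Let $p=4$, $R=2$ and $K=\lceil n^{1/8}\rceil$, and let* (A2) *hold for $\mathcal B_1=B^{3/2}_{1,\infty}(H)$ and $\mathcal B_2=B^{6/5}_{2,\infty}(H)$. Over each of these balls, $\mathcal R_n(K,R)\preceq n^{-171/704}$. However, every design and every estimator satisfy*
$$\sup_{f\in\mathcal B_1\cup\mathcal B_2}\big(E\|\hat f-f\|_4^4\big)^{1/4}\gtrsim n^{-165/704}.$$

The last theorem shows how rough the weights must be to give any gain. In particular, uniformly Lipschitz weights never improve the exponent, however many are used.

**Theorem 2.5** *Let $r\ge p$ and $0<\gamma\le1$. Allow any number of weights with $1\le\omega\le2$ and $|\omega(x)-\omega(y)|\le|x-y|^\gamma$. The infimum of $\mathcal R(\hat f)$ over these designs and all estimators has the exact order*
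$$n^{-\frac{s}{2s+2+\min\{1,2\gamma\}}}.$$

**Remark 2.3** We have not optimized the logarithmic factors in Theorems 2.2 and 2.3. We also leave open the optimal exponent when $r<\min\{2,\frac{3p}{2s+3}\}$, $K<n$ and $\rho$ grows like a power of $n$.

## 3 Lemmas

Lemmas 3.1–3.5 serve the upper bounds, and Lemmas 3.6 and 3.7 the lower bounds. We begin with the moment form of a classical inequality.

**Bernstein's inequality** ([16], Chapter 2) For independent centered bounded variables $X_i$ and $t\ge1$,
$$\Big\|\sum_iX_i\Big\|_{(t)}\lesssim\Big(t\sum_iEX_i^2\Big)^{1/2}+t\max_i\|X_i\|_\infty .$$

**Lemma 3.1** *If $Z$ comes from a stratum with weight $\omega$ and $h$ is Lipschitz, then $E\,Th(Z)=\int h\omega f/\theta$. Moreover, let $Z_1,\dots,Z_m$ be independent observations from arbitrary strata. Suppose that $\|h_i\|_\infty\lesssim1$ and $\|h_i'\|_\infty+\|h_i'\|_2^2\lesssim B$, where $1\le B\lesssim m$. Then*
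$$\Big\|\frac1m\sum_{i=1}^m\big[Th_i(Z_i)-E\,Th_i(Z_i)\big]\Big\|_{(t)}\lesssim t\sqrt{B/m}\qquad(t\ge1).$$

*Proof* The first claim follows from $E\,Th(Uy)=y^{-1}\int_0^y(zh(z))'\,dz=h(y)$. The density $f_Z$ is nonincreasing, so $zf_Z(z)\le1$. Hence $E[Th_i(Z_i)]^2\le2\|h_i\|_\infty^2+2\|h_i'\|_2^2\lesssim B$. Also $|Th_i|\lesssim B$ on $[0,1]$, and Bernstein's inequality applies. □

**Lemma 3.2** *Under* (2.1), *the basic construction uses at most $C_1d\tau$ weights, all with values in $[1,1+\tau]$. For every coordinate $i$ and all $t\ge1$,*
$$\|\hat z_{b,i}-z_{b,i}\|_{(t)}\lesssim \frac{t^2N}{\delta\sqrt{n\tau M}}. \tag{3.1}$$

*Proof* We have $|I_b|\le(2S+1)L/N\le\varepsilon_0$ and $bL/N\in[-1,2]$. Hence there are at most $52(S+1)C_*\tau$ classes. Together with $|u_l|\le\tau$, this proves the first claim.

Since $d\tau\le M\le c_1n$, we have $n'\ge1$ and $n'\sim n/(d\tau)$. At least $n/2$ observations have the weight 1. By (2.1),
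$$B:=N/M\lesssim n',\qquad d\lesssim n'. \tag{3.2}$$

Fix a class. Its intervals $I_b$ are at least $M/N$ apart, and $|I|\le2\varepsilon_0$. So it contains at most $2N/M$ blocks, and $\|u_l\|_1\le4S+2$. Every normalizing constant therefore lies in $[1,C_1]$. Since $\chi=1$ outside an interval of length $4\varepsilon_0$, we have $m_0:=\int\chi f\ge\frac12$.

Consider the stratum with weight $\omega=\omega_l^\pm$. Because $\omega=1$ wherever $\chi\ne0$, Lemma 3.1 gives
$$x_0:=E\,\overline T\chi=\frac{m_0}\theta\ge c_1,\qquad x:=E\,\overline T\chi_b=\frac1\theta\int\chi_b\omega f\in[0,1].$$
Put $y=y_{b,l}^\pm:=x/x_0$. The function $\chi_b$ equals 1 on $I_b$ and vanishes on the other intervals of the class. Therefore
$$m_0(y^+_{b,l}-y^-_{b,l})=\int\chi_bu_lf=\frac{\delta\tau}{\Theta\sqrt N}\sum_{i=1}^LA_{li}\int f\eta_{j,bL+i},$$
and consequently
$$\hat z_b-z_b=\frac{\Theta\sqrt N}{\delta\tau d}\,\hat m_0A^{\mathsf T}\big[(\hat y^+_b-y^+_b)-(\hat y_b^--y_b^-)\big]+\frac{\hat m_0-m_0}{m_0}\,z_b. \tag{3.3}$$

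We next linearize the ratios. Write $e=\overline T\chi_b-x$, $e_0=\overline T\chi-x_0$ and $\tilde e=\max\{\overline T\chi,c_1/2\}-x_0$. Then $|\tilde e|\le|e_0|$. The truncation is active only if $|e_0|\ge c_1/2$, so $|\tilde e-e_0|\lesssim e_0^2$. Thus
$$\hat y-y=\frac{e-y\tilde e}{x_0+\tilde e}=\frac{e-ye_0}{x_0}+O\big(|e_0|(|e|+|e_0|)\big).$$
By Lemma 3.1, the Cauchy–Schwarz inequality and (3.2), the remainder has norm $\|\cdot\|_{(t)}$ at most
$$Ct^2\sqrt B/n'\lesssim t^2\sqrt{B/(dn')}.$$
Now multiply the linear terms by $A_{li}$ and average over $l$. The result is a centered mean of $dn'$ independent variables $Th(Z)$, with $h=A_{li}(\chi_b-y\chi)/x_0$. Lemma 3.1 bounds its norm by $Ct\sqrt{B/(dn')}$. Since $B/(dn')\sim N\tau/(Mn)$, the first term of (3.3) satisfies (3.1).

Finally, the entries of $G$ are bounded by 1 and $|\int f\eta_{j,k}|\lesssim N^{-1/2}$. Hence $|z_{b,i}|\lesssim LN^{-1/2}\le\sqrt N/\tau$. As $\|\hat m_0-m_0\|_{(t)}\lesssim tn^{-1/2}$ and $M\le N$, the second term satisfies (3.1) as well. □

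**Lemma 3.3** *For $N=2^j\le\min\{n,\sqrt{n\rho}\}$, the designs defining $\hat\alpha_{j,k}$ and $\hat\beta_{j,k}$ satisfy* (A3), *and*
$$\|\hat\alpha_{j,k}-\alpha_{j,k}\|_{(t)}\lesssim t^2\sigma(N,K),\qquad \|\hat\beta_{j,k}-\beta_{j,k}\|_{(t)}\lesssim t^2\sigma(N,K).$$

*Proof* If only the weight 1 is used, then $K\lesssim1$ or $N\lesssim1$. Lemma 3.1 with $h=\eta(N\cdot-k)$ and $B=N$ gives the bound $CtN/\sqrt n\lesssim t\sigma(N,K)$.

Otherwise, either $\tau=M$ or $\tau\ge R/4\ge\rho/4$. In both cases $d^2\tau=M^2/\tau\le n$, so (2.1) holds. There are at most $C_1M\le K$ weights, and $1+\tau\le R$. Finally, $M\sim\min\{K,N\}$ and $\tau\sim\min\{\rho,N\}$, so that $N^2/(n\tau M)\sim\sigma(N,K)^2$. Lemma 3.2 completes the proof. □

Call $\ell$ *dense* if $r\ge\ell p/(2s+\ell)$, and *sparse* otherwise. In the dense case $\alpha_\ell$ is the first entry in (1.2). In the sparse case it is the second entry, and then
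$$r<(1-2\alpha_\ell)p,\qquad \tfrac12-\tfrac1p+(\ell-1)\alpha_\ell=(1-2\alpha_\ell)\bar s. \tag{3.4}$$
The next lemma is the usual computation behind thresholding [5].

**Lemma 3.4** *If $v$ has $O(N)$ coordinates and $\|v\|_r\lesssim N^{-\bar s}$, then for every $x>0$,*
$$N^{\frac12-\frac1p}\Big\|\min\big\{|v|,\sqrt{N^{\ell-1}/x}\big\}\Big\|_p\lesssim x^{-\alpha_\ell}.$$

*Proof* Write $\alpha=\alpha_\ell$ and $r_1=(1-2\alpha)p$. Since $\min\{a,b\}\le a^{1-2\alpha}b^{2\alpha}$, the left side is at most
$$x^{-\alpha}N^{\frac12-\frac1p+(\ell-1)\alpha}\|v\|_{r_1}^{1-2\alpha}.$$
In the sparse case, use $\|v\|_{r_1}\le\|v\|_r$ and (3.4). In the dense case $r_1\le r$, so $\|v\|_{r_1}\lesssim N^{-(s+\frac12-\frac1{r_1})}$. The total exponent of $N$ is then $\alpha(2s+\ell)-s=0$. □

For Theorem 2.3 we need sign matrices with few rows.

**Restricted isometry inequality** ([17], Theorem 9.2) Let $A$ be a $d\times M$ matrix of independent random signs, let $G=A^{\mathsf T}A/d$, and let $\Delta,\epsilon\in(0,1)$. If $d\ge C\Delta^{-2}(k\ln(eM/k)+\ln(2/\epsilon))$, then with probability at least $1-\epsilon$ every $k\times k$ principal submatrix of $G-\mathrm{Id}$ has operator norm at most $\Delta$.

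Take $\epsilon=1/(2M)$ and a union bound over $k$. For $d\le M\le n$, we obtain a sign matrix $A_M$ for which these norms are at most $C_2\sqrt{k\ln n/d}$ whenever this number is at most $\frac12$. Let $G_M:=A_M^{\mathsf T}A_M/d$. The following lemma uses the sorting argument of [14].

**Lemma 3.5** *Let $v\in\mathbb R^M$ satisfy $\|G_Mv\|_\infty\le\lambda/4$, and let $m=\#\{i:|v_i|>\lambda\}$. Then*
$$\lambda\sqrt{md}\lesssim\sqrt{\ln n}\ \|v\|_1 .$$

*Proof* Assume $m\ge1$, and put $\Delta=C_2\sqrt{2m\ln n/d}$. If $\Delta>\frac12$, the claim follows from $\|v\|_1\ge\lambda m$. Otherwise, order the indices by decreasing $|v_i|$ and cut them into sets $\Gamma_0,\Gamma_1,\dots$ of size $m$, the last possibly smaller. For $k\ge1$ we have $\|v_{\Gamma_k}\|_2\le\|v_{\Gamma_{k-1}}\|_1/\sqrt m$. Therefore
$$\|v_{\Gamma_0}\|_2\le\|(G_Mv)_{\Gamma_0}\|_2+\Delta\sum_{k\ge0}\|v_{\Gamma_k}\|_2\le\frac{\lambda\sqrt m}4+\frac12\|v_{\Gamma_0}\|_2+\frac{\Delta\|v\|_1}{\sqrt m}.$$
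It remains to use $\|v_{\Gamma_0}\|_2\ge\lambda\sqrt m$. □

We turn to the lower bounds. Fix an arbitrary design, and rescale the weights so that $\int\omega_af_0=1$. For $N=2^j$ larger than a constant, choose $N'\sim N$ adjacent intervals $Q_1,\dots,Q_{N'}\subset[\frac14,\frac34]$, ordered from left to right, of the form $Q_i=N^{-1}[k_i-S,k_i+S]$ with $k_i\in\mathbb Z$. Let $e_i$ denote the coordinate vectors of $\mathbb R^{N'}$, and put
$$g_i:=\psi_{j,k_i},\qquad g_v:=\sum_iv_ig_i,\qquad f_v:=f_0+g_v .$$
Call $v$ *admissible* if $\|v\|_r\le c_0N^{-\bar s}$. For a small constant $c_0$, admissibility implies $|g_v|\le f_0/2$ and $f_v\in B^s_{r,q}(H)$, by Theorem 1.1, (A1) and (A2).

Define
$$q_a[h](z):=\int_z^1\frac{\omega_a(y)h(y)}y\,dy,\qquad \mathcal I(v):=\sum_an_a\int_0^1\frac{q_a[g_v]^2}{q_a[f_0]}\,dz .$$
In stratum $a$, the observations have the density $q_a[f_v]/\int q_a[f_v]$. For admissible $v$ we have $q_a[f_v]\ge q_a[f_0]/2$, and hence $\int q_a[f_v]\ge\frac12$.

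Let $\mathsf H$ be the Hellinger distance, that is, the $L^2$ distance between square roots of densities. It dominates the total variation distance, and $\mathsf H^2$ is subadditive over products. Apply the inequality $\big\|\frac x{\|x\|}-\frac y{\|y\|}\big\|\le\frac{2\|x-y\|}{\|x\|}$ to $x=\sqrt{q_a[f_v]}$ and $y=\sqrt{q_a[f_{v'}]}$. For the laws of the whole sample, this gives
$$\mathsf H^2(P_v,P_{v'})\le4\,\mathcal I(v-v')\qquad\text{whenever } |g_v|,|g_{v'}|\le f_0/2. \tag{3.5}$$

The next lemma is the main step. It shows that many wavelets become hard to detect after a small local correction, whatever the weights are.

**Lemma 3.6** *Let $K\le M\le\infty$. There are disjoint groups $D\subset\{1,\dots,N'\}$, each of size $\lesssim\min\{M,N\}$ and of total size $\sim N$, with the following property. For at least half of the indices $i$ in each group $D$, there is a vector $\xi_i$ supported in $D$ such that*
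$$\|\xi_i\|_2\le1,\qquad \|\xi_i-e_i\|_2^2\le\frac K{4M},\qquad \mathcal I(\xi_i)\lesssim\sigma(N,M)^{-2}. \tag{3.6}$$

*Proof* We first bound the information about a single wavelet. Put
$$\mu_{a,i}:=\int_{Q_i}\omega_af_0,\qquad F_{a,i}:=\int_{\min Q_i}^1\omega_af_0,\qquad \nu_{a,i}:=\frac{\mu_{a,i}}{\sqrt{F_{a,i}}},$$
and $F_{a,N'+1}:=F_{a,N'}-\mu_{a,N'}$. For $z\le\max Q_i$, let $x=\int_{Q_i\cap[z,1]}\omega_af_0\le\mu_{a,i}$. Then $|q_a[g_i](z)|\lesssim\sqrt N\,x$ and $q_a[f_0](z)\ge x+F_{a,i+1}$. The function $x^2/(x+F_{a,i+1})$ is increasing, and $q_a[g_i]$ vanishes to the right of $Q_i$. Hence
$$\frac{q_a[g_i](z)^2}{q_a[f_0](z)}\lesssim N\nu_{a,i}^2\qquad(0<z<1). \tag{3.7}$$

Since $\nu_{a,i}\le2(\sqrt{F_{a,i}}-\sqrt{F_{a,i+1}})$, we have $\sum_i\nu_{a,i}\le2$. Also $\mu_{a,i}/F_{a,i}\lesssim\min\{1,R/N\}$, because $\int_{3/4}^1f_0>0$. Thus $\sum_i\nu_{a,i}^2\lesssim\min\{1,R/N\}$.

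Discard every $i$ such that $\nu_{a,i}>8K/N'$ for some $a$. This removes at most $N'/4$ indices. Over the remaining ones, $\sum_i\nu^2_{a,i}\le16K/N'$, and therefore
$$\sum_i\sum_an_a\nu_{a,i}^2\lesssim n\min\{1,\rho/N\}.$$
By Markov's inequality and (3.7), at least $N'/2$ indices are *good*, in the sense that
$$\sum_an_a\frac{q_a[g_i](z)^2}{q_a[f_0](z)}\lesssim n\min\Big\{1,\frac\rho N\Big\}\qquad(0<z<1). \tag{3.8}$$

Let $M'=\lceil16M\rceil$. If $M'>N'/4$, take the good indices as one-point groups, with $\xi_i=e_i$. Here $M\gtrsim N$, so (3.6) follows by integrating (3.8).

Otherwise, form at least $N'/(4M')$ groups, each consisting of $M'$ successive good indices. Let $Q_D$ be the convex hull of $\bigcup_{i\in D}Q_i$. These intervals have disjoint interiors, so at least half of them satisfy $|Q_D|\le8M'/N'$. We keep those groups. For each of them, let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto
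$$V_D:=\Big\{v\in\mathbb R^D:\ \int_0^1\frac{\omega_a(y)g_v(y)}y\,dy=0\ \text{ for all }a\Big\},$$
and put $\xi_i:=\Pi e_i$. Then $\|\xi_i\|_2\le1$ and $\sum_{i\in D}\|\xi_i-e_i\|_2^2=\operatorname{codim}V_D\le K$.

For $v\in V_D$, every $q_a[g_v]$ vanishes outside $Q_D$. On $V_D$, the form $\mathcal I$ therefore agrees with the nonnegative quadratic form $\mathcal I_D$ on $\mathbb R^D$ obtained by integrating only over $Q_D$. By (3.8),
$$\sum_{i\in D}\mathcal I(\xi_i)=\operatorname{tr}(\Pi\,\mathcal I_D\,\Pi)\le\operatorname{tr}\mathcal I_D\lesssim M'\cdot\frac MN\cdot\frac{n\rho}N .$$
Two applications of Markov's inequality show that at least half of the $i\in D$ satisfy both $\|\xi_i-e_i\|_2^2\le4K/M'$ and $\mathcal I(\xi_i)\lesssim n\rho M/N^2$. Since now $\rho\le M\le N$, we have $\sigma(N,M)^2\le3N^2/(n\rho M)$. This proves (3.6). □

Put $w_M:=\max\{1,K^{1/2}M^{1/r-1}\}$ for $K\le M<\infty$, and $w_\infty:=1$.

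**Lemma 3.7** *For every real $N\ge1$,*
$$\mathcal R_n(K,R)\gtrsim N^{\frac12-\frac1p}\min\{\sigma(N,M),\,N^{-\bar s}/w_M\}\qquad(K\le M\le\infty), \tag{3.9}$$
$$\mathcal R_n(K,R)\gtrsim N^{\frac12-\frac1p}m^{\frac1p}\min\{\sigma(N,K),\,N^{-\bar s}m^{-\frac1r}\}\qquad(\min\{K,N\}\le m\le N). \tag{3.10}$$

*Proof* At the cost of constants, we may replace $N$ by a comparable and sufficiently large power of two. By (3.6), the $i$th coordinate of $\xi_i$ is at least $\frac12$.

If $r\ge2$ or $M=\infty$, then $\|\xi_i\|_r\le1$. Otherwise, Hölder's inequality gives $\|\xi_i\|_r\le1+CM^{\frac1r-\frac12}\sqrt{K/M}$. So $\|\xi_i\|_r\lesssim w_M$ in all cases. Let $\varepsilon$ be a small constant times the minimum in (3.9). Then $\varepsilon\xi_i$ is admissible, and $\mathsf H(P_0,P_{\varepsilon\xi_i})\le\frac12$ by (3.5). Moreover, $\|f_{\varepsilon\xi_i}-f_0\|_p\gtrsim N^{\frac12-\frac1p}\varepsilon$. Le Cam's two-point bound ([18], Chapter 2) gives (3.9).

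For (3.10), apply Lemma 3.6 with $M=K$, and let $\Gamma$ be a union of groups with $|\Gamma|\sim m$. Let $\varepsilon$ be a small constant times the minimum in (3.10), so that every vector in $[-2\varepsilon,2\varepsilon]^\Gamma$ is admissible. Draw $v$ from the prior
$$\varpi(v)=\prod_{i\in\Gamma}\frac1\varepsilon\cos^2\Big(\frac{\pi v_i}{2\varepsilon}\Big)1_{\{|v_i|\le\varepsilon\}},$$
familiar from the van Trees inequality [19]. The partial derivatives of $\sqrt\varpi$ are orthogonal in $L^2$ and have norm $\pi/(2\varepsilon)$. Thus
$$\big\|\sqrt\varpi-\sqrt{\varpi(\cdot+h)}\big\|_2\le\frac{\pi\|h\|_2}{2\varepsilon}.$$

Take $i\in\Gamma$ satisfying (3.6), and put $h=\varepsilon\xi_i/8$, so that $h_i\ge\varepsilon/16$. Compare the joint laws $\varpi(v)\,dv\,P_v(dz)$ and $\varpi(v+h)\,dv\,P_{v+h}(dz)$. By (3.5) and the triangle inequality, their Hellinger distance is at most $\pi/16+2\sqrt{\mathcal I(h)}\le\frac12$.

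Given an estimator $\hat f$, let $W_i:=\int(\hat f-f_0)g_i-v_i$ under the first law. Under the second law, the same expression is distributed as $W_i+h_i$. Hence the probabilities of the disjoint events $\{|W_i|<h_i/2\}$ and $\{|W_i+h_i|<h_i/2\}$ differ by at most $\frac12$. It follows that $P\{|W_i|\ge h_i/2\}\ge\frac14$, and so $E|W_i|^p\gtrsim\varepsilon^p$.

Finally, $W_i=\int(\hat f-f_v)g_i$. Hölder's inequality on each $Q_i$ gives
$$E\|\hat f-f_v\|_p^p\gtrsim N^{\frac p2-1}\sum_{i\in\Gamma}E|W_i|^p\gtrsim N^{\frac p2-1}m\,\varepsilon^p,$$
which proves (3.10). □

## 4 Proofs

Put $x_1=n$, $x_2=n\rho$ and $x_3=n\rho K$. Then $\sigma(N,K)^2=\sum_{\ell=1}^3N^{\ell-1}/x_\ell$.

*Proof of Theorem 2.1* Let $N=2^{j_0}$. Its definition gives $N\le\min\{n,\sqrt{n\rho}\}$ and $\sqrt N\sigma(N,K)\lesssim N^{-s}$. By Theorem 1.2, Lemma 3.3 and (1.3),
$$\mathcal R(\hat f^{\rm lin})\lesssim\sqrt N\,\sigma(N,K)+N^{-s}\lesssim\sum_{\ell=1}^3x_\ell^{-\frac s{2s+\ell}}.$$
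Conversely, (3.10) with $m=N=x_\ell^{1/(2s+\ell)}$ shows that, for all $r$ and $p$,
$$\mathcal R_n(K,R)\gtrsim x_\ell^{-\frac s{2s+\ell}},\qquad \ell=1,2,3. \tag{4.1}$$
This completes the proof. □

*Proof of Theorem 2.2* Let $\Omega$ be the event that every estimated coefficient at each level $j\le j_1$ has error at most $\lambda_j$. Apply Lemma 3.3 and Markov's inequality with $t=(\ln n)^{5/4}$. Each of these bounds fails with probability at most $(C/\sqrt{\ln n})^t\le e^{-t}$. There are only polynomially many coefficients, so $P(\Omega^c)\lesssim n^{-p}$. Because of the truncation, $\Omega^c$ contributes $O(1/n)$ to $\mathcal R(\hat f^{\rm non})$.

Truncation does not increase the loss, so on $\Omega$ it suffices to study (2.4). The scaling part has error $\preceq n^{-1/2}$. Each thresholded coefficient differs from $\beta_{j,k}$ by at most $3\min\{|\beta_{j,k}|,\lambda_j\}$, and $\lambda_j\preceq\sum_\ell\sqrt{2^{j(\ell-1)}/x_\ell}$. By Theorem 1.2 and Lemma 3.4, each of the $O(\ln n)$ levels contributes $\preceq\Psi$. Finally, $\ell\alpha_\ell\le s'$, so (1.3) gives
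$$\|P_{j_1+1}f-f\|_p\preceq n^{-s'}+(n\rho)^{-s'/2}\le n^{-\alpha_1}+(n\rho)^{-\alpha_2}. \tag{4.2}$$
This proves the upper bound.

For dense $\ell$, the lower bound $x_\ell^{-\alpha_\ell}$ is (4.1). For sparse $\ell$ we use the following consequence of (3.4). If $x\ge w^2>0$ and $N\ge1$ is defined by $N^{s-\frac1r+\frac\ell2}=\sqrt x/w$, then
$$N^{\frac12-\frac1p}\sqrt{N^{\ell-1}/x}\ =\ N^{\frac12-\frac1p}N^{-\bar s}/w\ =\ x^{-\alpha_\ell}w^{-(1-2\alpha_\ell)}. \tag{4.3}$$
Take $x=x_\ell$ and $w=1$. For $\ell=1,2$, apply (3.9) with $M=\infty$. For $\ell=3$ and $r\ge2$, apply (3.9) with $M=K$, noting that $w_K=1$.

Thus the first two terms of $\Psi$ are always lower bounds, and the third is one when $r\ge\min\{2,\frac{3p}{2s+3}\}$. If $K=n$, then $x_3\ge x_2^{3/2}$. Since $3\alpha_3\ge2\alpha_2$, the third term is then at most the second. □

*Proof of Theorem 2.3* Here $\ell=3$ is sparse, so $\kappa_1>0$ by (3.4). Also $\kappa_2,\kappa_3>0$, because $r<2$.

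*Lower bound.* The term $n^{-\alpha_2}$ was obtained in the preceding proof. Since $\rho\sim1$, we have $\sigma(N,M)\gtrsim N/\sqrt{nM}$. Combining (3.9) with (4.3), for $x=nM$ and $w=w_M\le\sqrt M$, gives
$$\mathcal R_n(K,R)\gtrsim(nM)^{-\alpha_3}w_M^{-\vartheta}\qquad(K\le M<\infty).$$
For $M=K$, this equals $(nK)^{-\alpha_3}K^{-\kappa_2}$. For $r>1$ and $M=K^{r/(2r-2)}$, we have $w_M=1$, and it equals $(nK)^{-\alpha_3}K^{-\kappa_3}$.

Next put $N_*=(nK)^{1/(2s+3)}$ and $m=\min\{K,N_*\}$. Choose $N$ as in (4.3), with $x=nK$ and $w=m^{1/r}$. Then $N\ge N_*$, with equality if $m=N_*$. Hence $\min\{K,N\}\le m\le N$, and (3.10) gives
$$\mathcal R_n(K,R)\gtrsim(nK)^{-\alpha_3}m^{-\kappa_1}\ge(nK)^{-\alpha_3}K^{-\kappa_1}.$$

*The estimator.* It suffices to treat $R=2$. Let $d=\lfloor\tilde K/C_1\rfloor$. If $d=0$, then $K\preceq1$ and Theorem 2.2 gives the upper bound. So assume $d\ge1$, in which case $d\sim\tilde K$ and $K\preceq d$.

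Keep the parts of the sample used in (2.4). For each $N=2^j$ with $j\le j_1$, and each power of two $M\in[d,c_1N]$, use one further part. There are enough parts by the choice of $J$. On this part, run the basic construction with $\eta=\psi$, $\tau=1$, $L=M$ and $A=A_M$. It uses at most $\tilde K$ weights, and (2.1) holds because $N\le\tilde n$ and $N^2\le2\tilde n$. Denote its output by $\hat z_b^{j,M}$, and put
$$\lambda_{j,M}:=(\ln n)^3\frac N{\sqrt{\tilde nM}}.$$

Let $\tilde\beta_j$ be the vector $x$ of least Euclidean norm which is supported in $\wedge_j$ and satisfies
$$\|x\|_r\le C_HN^{-\bar s},\qquad \|x-\hat\beta_{j,\cdot}\|_\infty\le\lambda_j,\qquad \|G_Mx_{D_b}-\hat z_b^{j,M}\|_\infty\le\lambda_{j,M}\ \text{ for all }M,b. \tag{4.4}$$
Put $\tilde\beta_j=0$ if there is no such vector. Our estimator is (2.4) with $\tilde\beta_{j,k}$ in place of the thresholded coefficients, truncated as before.

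*Upper bound.* Add to the event $\Omega$ the requirement that the true coefficients satisfy (4.4) at every level. By Lemma 3.2 and the previous argument, we still have $P(\Omega^c)\lesssim n^{-p}$. The scaling error and the bias (4.2) are $\preceq n^{-\alpha_2}$. It remains to prove that, on $\Omega$, the vector $v=\tilde\beta_j-\beta_{j,\cdot}$ satisfies
$$N^{\frac12-\frac1p}\|v\|_p\preceq\Phi. \tag{4.5}$$

We know that $\|v\|_r\lesssim N^{-\bar s}$, $\|v\|_\infty\le2\lambda_j$ and $\|G_Mv_{D_b}\|_\infty\le2\lambda_{j,M}$. If no value of $M$ is available, then $N\lesssim\tilde K$ and $\lambda_j\preceq\sqrt{N/n}$. Otherwise, $\lambda_j\lesssim\lambda_{j,M}$ for the smallest $M$, and $\lambda_{j,M}\preceq\sqrt{N/n}$ for the largest $M$. Consecutive values of $\lambda_{j,M}$ have ratio $\sqrt2$. Hence each coordinate satisfies
$$|v_k|\preceq\sqrt{N/n}\qquad\text{or}\qquad 8\lambda_{j,M}<|v_k|\lesssim\lambda_{j,M}\ \text{ for some }M.$$
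By Lemma 3.4 with $\ell=2$, the coordinates of the first kind contribute $\preceq n^{-\alpha_2}$ to (4.5).

Fix $M$, and put $\lambda=8\lambda_{j,M}$. Let $m_b$ count the $k\in D_b$ with $|v_k|>\lambda$, and suppose that $m:=\sum_bm_b\ge1$. Lemma 3.5 and Hölder's inequality give
$$\lambda\sqrt{m_bd}\preceq M^{1-\frac1r}\|v_{D_b}\|_r .$$
Square this and sum over $b$, using $\sum_b\|v_{D_b}\|_r^2\le\|v\|_r^2$ for $r\le2$. Together with $\lambda m^{1/r}\le\|v\|_r$, this yields
$$\lambda\preceq N^{-\bar s}/w,\qquad w:=\max\big\{m^{\frac1r},\ \sqrt{md}\,M^{\frac1r-1}\big\}.$$
We also have $\lambda\preceq N/\sqrt{nM}$. Write $\lambda=\lambda^{2\alpha_3}\lambda^\vartheta$ and insert these two bounds. The powers of $N$ cancel by (3.4), and we obtain
$$N^{\frac12-\frac1p}\lambda m^{\frac1p}\preceq n^{-\alpha_3}\,m^{\frac1p}M^{-\alpha_3}w^{-\vartheta}. \tag{4.6}$$

Let $\zeta=\kappa/\kappa_2\in(0,1]$. Then $w\ge(m^{1/r})^{1-\zeta}(\sqrt{md}\,M^{1/r-1})^\zeta$, and so
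$$m^{\frac1p}M^{-\alpha_3}w^{-\vartheta}\le m^{\kappa-\kappa_1}\,M^{-\alpha_3+\vartheta\zeta(1-\frac1r)}\,d^{-\vartheta\zeta/2}.$$
The exponent of $m$ is nonpositive because $\kappa\le\kappa_1$. The exponent of $M$ is nonpositive because $\kappa\le\kappa_3$. The right side is therefore at most its value at $m=1$ and $M=d$, which is $d^{-\alpha_3-\kappa}\preceq K^{-\alpha_3-\kappa}$. Summing (4.6) over the $O(\ln n)$ values of $M$ proves (4.5). □

*Proof of Theorem 2.4* For $\mathcal B_1$ we have $\alpha_2=\frac14$, $\alpha_3=\frac3{16}$ and $\kappa=\frac5{16}$. Theorem 2.3 gives the rate $n^{-1/4}\le n^{-171/704}$. For $\mathcal B_2$ we have $\alpha_1\ge\alpha_2=\frac3{11}$ and $\alpha_3=\frac{19}{88}$. Theorem 2.2 gives the rate $(nK)^{-19/88}\sim n^{-171/704}$.

Now fix any design. Apply Lemma 3.6 with $N\sim n^{5/16}$ and $M=K^2$, so that $\sigma(N,M)\gtrsim N^{-1}$ and $\sqrt{K/M}\sim N^{-1/5}$. For a small constant $c$, put
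$$v=\frac cN\,e_i,\qquad v'=\frac cN\,(e_i-\xi_i).$$
Then $\|v\|_1=cN^{-1}$ and $\|v'\|_2\lesssim cN^{-6/5}$. Thus $v$ is admissible for $\mathcal B_1$, and $v'$ is admissible for $\mathcal B_2$. By (3.5) and (3.6), $\mathsf H(P_v,P_{v'})\le\frac12$. On the other hand,
$$\|f_v-f_{v'}\|_4\gtrsim N^{-3/4}\sim n^{-165/704}.$$
Le Cam's two-point bound completes the proof. □

*Proof of Theorem 2.5* For these weights, $q_a[f_0]\gtrsim1$ on $(0,\frac34]$. The function $q_a[g_i]$ vanishes to the right of $Q_i$ and is $O(N^{-1/2})$ on $Q_i$. To the left of $Q_i$ it is $O(N^{-1/2-\gamma})$, because $\int g_i=0$ and $\omega_a(y)/y$ is uniformly $\gamma$-Hölder on $[\frac14,\frac34]$. With $\gamma':=\min\{1,2\gamma\}$, it follows that
$$\mathcal I(e_i)\lesssim n(N^{-2}+N^{-1-2\gamma})\lesssim nN^{-1-\gamma'}.$$
Repeat the proof of (3.10) with $\Gamma=\{1,\dots,N'\}$ and $\xi_i=e_i$. It gives the lower bound $c\min\{\sqrt{N^{2+\gamma'}/n},\,N^{-s}\}$. The choice $N\sim n^{1/(2s+2+\gamma')}$ yields the stated rate.

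For $\gamma\ge\frac12$, this rate is attained with the single weight 1, by Theorem 2.1 with $K=1$. For $\gamma<\frac12$, use the basic construction at the same level $N=2^j$, with $\eta=\phi$, $\tau=1$ and $\delta=cN^{-\gamma}$. Let $A$ be a Hadamard matrix whose order $d=L$ is the largest power of two not exceeding $c_1N$. Condition (2.1) holds, and
$$|u_l(x)-u_l(y)|\lesssim\delta\min\{1,N|x-y|\}\le c\,|x-y|^\gamma .$$
So the weights (2.2) are allowed when $c$ is small. By Lemma 3.2, each scaling coefficient is estimated with error $\|\hat\alpha_{j,k}-\alpha_{j,k}\|_{(p)}\lesssim N^\gamma\sqrt{N/n}$. By Theorem 1.2 and (1.3), the estimator $\sum_k\hat\alpha_{j,k}\phi_{j,k}$ has risk
$$\lesssim\sqrt{N^{2+2\gamma}/n}+N^{-s}\sim n^{-\frac s{2s+2+2\gamma}}.$$
This completes the proof. □

## References

1. Abbaszadeh, M, Chesneau, C, Doosti, H: Nonparametric estimation of a density under bias and multiplicative censoring via wavelet methods. Stat. Probab. Lett. **82**, 932-941 (2012)
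2. Hu, L, Xu, J, Li, L, Wang, H: $L^p$ convergence rate of wavelet estimators for the bias and multiplicative censoring model. J. Inequal. Appl. **2015**, 208 (2015)
3. Vardi, Y: Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. Biometrika **76**, 751-761 (1989)
4. Abbaszadeh, M, Chesneau, C, Doosti, H: Multiplicative censoring: estimation of a density and its derivatives under the $L_p$-risk. REVSTAT Stat. J. **11**, 255-276 (2013)
5. Donoho, DL, Johnstone, IM, Kerkyacharian, G, Picard, D: Density estimation by wavelet thresholding. Ann. Stat. **24**, 508-539 (1996)
6. Efromovich, S: Density estimation for biased data. Ann. Stat. **32**, 1137-1161 (2004)
7. Ramirez, P, Vidakovic, B: Wavelet density estimation for stratified size-biased sample. J. Stat. Plan. Inference **140**, 419-432 (2010)
8. Liu, YM, Xu, JL: Wavelet density estimation for negatively associated stratified size-biased sample. J. Nonparametr. Stat. **26**, 537-554 (2014)
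9. Gustafsson, MGL: Surpassing the lateral resolution limit by a factor of two using structured illumination microscopy. J. Microsc. **198**, 82-87 (2000)
10. Harwit, M, Sloane, NJA: Hadamard Transform Optics. Academic Press, New York (1979)
11. Bahmani, S, Romberg, J: Compressive deconvolution in random mask imaging. IEEE Trans. Comput. Imaging **1**, 236-246 (2015). arXiv:1412.7890
12. Pensky, M, Sapatinas, T: Multichannel boxcar deconvolution with growing number of channels. Electron. J. Stat. **5**, 53-82 (2011). arXiv:1102.2298
13. Kashin, BS: Diameters of some finite-dimensional sets and classes of smooth functions. Math. USSR Izv. **11**, 317-333 (1977)
14. Candès, E, Tao, T: The Dantzig selector: statistical estimation when $p$ is much larger than $n$. Ann. Stat. **35**, 2313-2351 (2007)
15. Härdle, W, Kerkyacharian, G, Picard, D, Tsybakov, A: Wavelets, Approximation, and Statistical Applications. Springer, New York (1998)
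16. Boucheron, S, Lugosi, G, Massart, P: Concentration Inequalities. Oxford University Press, Oxford (2013)
17. Foucart, S, Rauhut, H: A Mathematical Introduction to Compressive Sensing. Birkhäuser, New York (2013)
18. Tsybakov, AB: Introduction to Nonparametric Estimation. Springer, New York (2009)
19. Gill, RD, Levit, BY: Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. Bernoulli **1**, 59-79 (1995)
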